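# Sharp Thresholds for Weak Recovery in High-Dimensional Gaussian Matrix-Variate Autoregressive Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jiang, Shen, Li and Gao (2024) estimate the $p_1\times p_2$ autoregression $Y_t=AY_{t-1}B'+E_t$ with unrestricted, banded or sparse coefficients. Their bounds give consistency when the sample size $T$ is much larger than the cube of the dimension. We determine, with exact constants, how short the series can be. The innovations have independent standard normal entries, $p_1\asymp p_2\to\infty$, and $T$ may be fixed or growing. In each of three parameter classes, an estimator with non-vanishing correlation with $A$ exists if $T\|A\|_F^2\|B\|_F^2$ exceeds a critical value by a fixed factor, and none exists if it falls short by a fixed factor. For fixed bandwidths and delocalized entries, the critical value is $(n_1n_2)^{1/2}$, where $n_1,n_2$ count the permitted non-zero entries. For sparse rows and columns and delocalized entries, it is $(n_1+n_2)\log(p_1p_2)$. For multiples of typical orthogonal matrices it is $p_1p_2$; here the lower bound needs $T$ to exceed a constant that does not grow with the dimension.

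*Key words and phrases:* Matrix Time Series, High-dimension, Band, Sparsity, Lower Bound, Phase Transition

## 1. Introduction

The bilinear autoregression of Chen, Xiao and Yang (2021) is a standard model for time series of matrices. One observation contains $p_1p_2$ numbers, while the model has at most $p_1^2+p_2^2$ coefficients. A large dimension therefore brings more data as well as more parameters, and it is not obvious how long the series must be.

Jiang et al. (2024) studied the model in growing dimension $p$. They start from the unrestricted least-squares estimator and refine it under a banded or a sparse structure. Their Proposition 1 bounds the squared initial error by $O_p(p^3/T)$, and their bounds for the refined estimators are of no smaller order. Li and Xiao (2021) gave high-dimensional rates for tensor autoregressions. Xu et al. (2026) obtained oracle rates for regularized matrix autoregressions as the dimensions and $T$ diverge. Related banded models appear in Guo, Wang and Yao (2016) and Dou et al. (2025). These results are upper bounds with unspecified constants. To our knowledge, the sample size at which estimation becomes possible has not been identified.

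This paper identifies it for a dense, a banded and a sparse class, under the standard Gaussian innovations used in the simulations of Jiang et al. (2024). Let $p_1=p_2=p$. Under the conditions of Section 3.1, the critical values of $T\|A\|_F^2\|B\|_F^2$ are, to leading order,
$$p^2\ \ \text{(dense orthogonal)},\qquad (2k+1)p\ \ \text{(bandwidth }k),\qquad 4dp\log p\ \ (d\text{ entries per row}).$$
The banded and sparse results hold for every sequence $T\ge1$. In the dense class, let $\rho<1$ be the spectral radius of $B\otimes A$. Recovery is possible when $T\rho^2>1$, and it is impossible when $T\rho^2<1$, provided $\rho$ is below a fixed constant. A corollary is that the unrestricted initial estimator can be uninformative for tridiagonal coefficients far above their own threshold.

The constants agree with those for a rank-one matrix in independent Gaussian noise; see Baik, Ben Arous and Péché (2005), Benaych-Georges and Nadakuditi (2012), and Niles-Weed and Zadik (2020). That theory does not apply here. For fixed $T$, the $p^4$ sample lag-one covariances are functions of only $(T+1)p^2$ numbers. Moreover, the same observations serve as responses and as regressors. In the dense case this brings arbitrarily long non-commuting products of two candidate matrices into the likelihood calculation, and controlling them is our main technical step.

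Several tools are borrowed. The truncated second moment method follows Banks et al. (2018) and Perry, Wein and Bandeira (2020). Truncation over subsets resembles arguments for graph matching (Wu, Xu and Yu, 2023). Self-avoiding path estimators, rounded by a convex projection, come from Hopkins and Steurer (2017) and Ding, Hopkins and Steurer (2020). For independent regressors, our dense second moment would be of the type of the matrix integrals in Aharony et al. (2004), which suggested the value $T\rho^2=1$.

Section 2 describes the model and the estimators, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material below. We write $\|\cdot\|_2$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The Frobenius norm is $\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle$. Constants $C$ and $O(\cdot)$ terms do not depend on $p_1,p_2,T$ or on the member of the parameter class.

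## 2. Model and Methodology

### 2.1 Setting

We observe $Y_0,\dots,Y_T\in\mathbb R^{p_1\times p_2}$ from the stationary solution of
$$Y_t=AY_{t-1}B'+E_t.\tag{2.1}$$
Put $N=p_1p_2$, $p=N^{1/2}$, $\Phi=B\otimes A$, and
$$a=\mathrm{vec}(A)/\|A\|_F,\qquad b=\mathrm{vec}(B)/\|B\|_F,\qquad \theta=T\|A\|_F^2\|B\|_F^2 .$$
The vector $a$ is identified up to sign. For a class $\Theta$ of pairs $(A,B)$, define
$$R(\Theta)=\sup_{\hat a}\inf_{(A,B)\in\Theta}\mathbb E(\hat a'a)^2 .$$
The supremum is over all unit-vector estimators, which may be randomized and may depend on $\Theta$. *Weak recovery* means that $R(\Theta)$ stays away from zero. Uniformly consistent estimation under the normalization $\|A\|_F=1$ requires $R(\Theta)\to1$. Results for $B$ follow by transposing the data.

We consider three structures, each with sizes $n_1,n_2$ and a critical value $\theta_c$.

| Structure | $n_i$ | $\theta_c$ |
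|---|---|---|
| Dense: $\Phi=\rho\,U_2\otimes U_1$, $U_i$ orthogonal, $0<\rho<1$ | $p_i^2$ | $(n_1n_2)^{1/2}$ |
| Banded: bandwidths at most $k_1,k_2$ | $(2k_i+1)p_i-k_i(k_i+1)$ | $(n_1n_2)^{1/2}$ |
| Sparse: at most $d_1,d_2$ non-zero entries per row | $d_ip_i$ | $2(n_1+n_2)\log p$ |

Let $\lambda=\theta/\theta_c$, so that $\lambda=T\rho^2$ in the dense case. For $\lambda>1$, let $\ell$ be the smallest even integer above $3\log p/\log\lambda$, and define
$$\beta=\frac{\lambda^2-1}{\lambda^2+\lambda(n_1/n_2)^{1/2}},\qquad\text{so that}\qquad \frac1\beta=\sum_{j\ge0\text{ even}}\lambda^{-j}+\Big(\frac{n_1}{n_2}\Big)^{1/2}\sum_{j\ge1\text{ odd}}\lambda^{-j}.\tag{2.2}$$

### 2.2 Estimation with Banded Coefficients

Let $\mathcal V_1,\mathcal V_2$ be the sets of positions in the two bands, called the two *sides*. We index $a$ and $b$ by these sets. Put $k=\max(k_1,k_2)$. The distance between two positions on the same side is the absolute difference of their row numbers.

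A *path* $\gamma=(v_0,\dots,v_\ell)$ alternates between the sides and starts in $\mathcal V_1$. It is *separated* if any two of its vertices on the same side are at distance more than $12k$.

> **Algorithm 1.**
> 1. For $v=(i,l)\in\mathcal V_1$ and $w=(j,m)\in\mathcal V_2$, compute $S_{vw}=T^{-1/2}\sum_{t=1}^T(Y_t)_{ij}(Y_{t-1})_{lm}$.
> 2. Let $S_\gamma$ be the product of the $S_{vw}$ over the edges of $\gamma$. Put $P_{vv'}=\theta^{-\ell/2}\sum S_\gamma$, summing over the separated paths from $v$ to $v'$.
> 3. Let $D$ be the Frobenius projection of $2\beta^2P$ on the symmetric positive semi-definite matrices of trace one. Draw $\hat a$ from an orthonormal eigenbasis of $D$, with the eigenvalues as probabilities.

### 2.3 Estimation with Sparse Coefficients

For each choice of $d_1$ positions in every row, take a maximal $(1/\log p)$-separated set of the vectors $a$ that are supported there and satisfy the conditions of Section 3.1. Do the same for $b$. Together with $\theta$, each pair of such vectors determines a matrix $\Phi$. The estimator maximizes the Gaussian likelihood over this finite set $\mathcal N$.

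### 2.4 Estimation with Dense Coefficients

Multiply the data by $(1-\rho^2)^{1/2}$, so that each entry has variance one. For odd $h$ put $Y_t^{[h]}=Y_t$ and $c_h=p_1$. For even $h$ put $Y_t^{[h]}=Y_t'$ and $c_h=p_2$.

> **Algorithm 2.**
> 1. Starting from $W_\emptyset=I_{p_1}$ and $W_t=Y_t$, define
> $$W_{t_1\dots t_h}=W_{t_1\dots t_{h-1}}Y_{t_h}^{[h]}-c_h1\{t_h=t_{h-1}\}W_{t_1\dots t_{h-2}}.$$
> 2. Put $P=(T\rho p)^{-\ell}\sum_{\mathbf t\in\{1,\dots,T\}^\ell}W_{\mathbf t-1}\otimes W_{\mathbf t}$, where $\mathbf t-1=(t_1-1,\dots,t_\ell-1)$.
> 3. Apply Step 3 of Algorithm 1.

This takes time polynomial in $p$ and $T$. Indeed, let $Z_h(t)$ have blocks indexed by $\{*,0,\dots,T\}$, with $Y_t^{[h]}$ at $(*,*)$, $-c_{h+1}I$ at $(*,t)$, $I$ at $(t,*)$, and zeros elsewhere. Then $W_{\mathbf t}$ is the $(*,*)$ block of $\prod_hZ_h(t_h)$. Hence the sum in Step 2 is a submatrix of $\prod_h\sum_tZ_h(t-1)\otimes Z_h(t)$. We make no such claim for the other two estimators.

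## 3. Theoretical Properties

### 3.1 Regularity Conditions

The numbers $\lambda>0$, $\kappa\ge1$, $k_i\geq 0$ and $d_i\geq 1$ are fixed. Limits are taken as $p\to\infty$, and $T\ge1$ may depend on $p$ in any way.

- **A1.** The entries of the $E_t$ are independent $N(0,1)$, and $\kappa^{-1}\le p_1/p_2\le\kappa$.
- **A2** (dense case). $|\mathrm{tr}\,U_i^j|\le p^{1/3}$ for $1\le j\le\log^4p$ and $i=1,2$.
- **A3** (banded and sparse cases). $\|a\|_\infty\le\kappa n_1^{-1/2}$ and $\|b\|_\infty\le\kappa n_2^{-1/2}$.
- **A4** (sparse case). Each column of $A$ and of $B$ has at most $\log p$ non-zero entries.

Condition A1 is assumed throughout. Condition A2 holds with probability tending to one for Haar-distributed matrices. Conditions A3 and A4 prevent the signal from concentrating on a few entries or columns. We write $\Theta_D(\lambda)$, $\Theta_B(\lambda)$ and $\Theta_S(\lambda)$ for the dense, banded and sparse pairs that have $\theta=\lambda\theta_c$ and satisfy the relevant conditions.

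### 3.2 Asymptotic Properties

We begin with dense coefficients.

**Theorem 3.1.** *(i) There is $\rho_0>0$, depending only on $\kappa$, such that $R(\Theta_D(\lambda))\to0$ if $\lambda<1$ and $T\ge\lambda/\rho_0^2$.*

*(ii) If $1<\lambda<T$, Algorithm 2 satisfies $\mathbb E(\hat a'a)^2\ge\beta^2-o(1)$ uniformly over $\Theta_D(\lambda)$.*

**Remark 3.1.** The condition $\lambda<T$ is just stationarity. Both parts apply to every fixed $T\ge\rho_0^{-2}$, so the threshold is exact for series whose length does not grow.

Call an estimator *equivariant* if replacing every $Y_t$ by $O_1Y_tO_2'$, with $O_1,O_2$ orthogonal, replaces $\hat A$ by $\pm O_1\hat AO_1'$ in distribution. Unrestricted iterated least squares has this property when started from the identity or from a standard Gaussian matrix.

**Corollary 3.1.** *Under the conditions of Theorem 3.1(i), every equivariant estimator has $\mathbb E(\hat a'a)^2\to0$ along some sequence of tridiagonal pairs in $\Theta_D(\lambda)$.*

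Estimators that use the structure need far less signal.

**Theorem 3.2.** *(i) If $\lambda<1$, then $R(\Theta_B(\lambda))\to0$.*

*(ii) If $\lambda>1$, Algorithm 1 satisfies $\mathbb E(\hat a'a)^2\ge\beta^2-o(1)$ uniformly over $\Theta_B(\lambda)$.*

**Theorem 3.3.** *(i) If $\lambda<1$, then $R(\Theta_S(\lambda))\to0$.*

*(ii) If $\lambda>1$, the estimator of Section 2.3 satisfies $\mathbb E(\hat a'a)^2\ge(1-\lambda^{-1/2})^2-o(1)$ uniformly over $\Theta_S(\lambda)$.*

**Remark 3.2.** (i) The impossibility results extend to any larger class of coefficients or innovation laws. The guarantees above the thresholds approach one as $\lambda$ increases.

(ii) For tridiagonal coefficients satisfying A3, weak recovery starts at $\theta\approx3p$. By Corollary 3.1, an equivariant first step, as in the algorithms of Jiang et al. (2024), can remain uninformative up to $\theta\approx p^2$. The corollary makes no claim about their later iterations.

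## 4. Examples

Let $p_1=p_2=p$, $k_i=k$, $d_i=d$ and $\|A\|_F=1$. To leading order, the critical sample sizes are as follows.

| | Dense | Banded | Sparse |
|---|---|---|---|
| $\lVert B\rVert_F^2=1$ | $p^2$ | $(2k+1)p$ | $4dp\log p$ |
| $\lVert B\rVert_F^2=\sigma p$ | $p/\sigma$ | $(2k+1)/\sigma$ | $4d(\log p)/\sigma$ |

For instance, take tridiagonal coefficients satisfying A3 with $\|B\|_F^2=(6p-4)/15\approx0.4p$. Then $\lambda=2T/15$. As $p\to\infty$, weak recovery is impossible from seven transitions and possible from eight.

## 5. Conclusion

We have located the onset of weak recovery for three classes of Gaussian matrix autoregressions. This gives the limit to which the requirement $T\gg p^3$ can be relaxed in these classes. We do not know whether the restriction $\rho\le\rho_0$ in Theorem 3.1(i) can be removed; our proof gives a very small $\rho_0$. The exact limit of $R(\Theta)$ above the thresholds also remains open.

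## Supplementary Material: Proofs

### S1. Preliminaries

Let $\mathbb P_0$ be the law under which all observed entries are independent $N(0,1)$. Likelihood ratios $L$ are taken with respect to $\mathbb P_0$. A tilde marks a second parameter value, and $u_1=a'\tilde a$, $u_2=b'\tilde b$.

**Lemma 1.** *Let $\pi$ be a prior with $\pi(\Theta)\to1$. Let $G$ be an event depending on the parameter, with $\int\mathbb P(G^c)\,d\pi\to0$. Suppose that for every $\varepsilon>0$,*
$$\mathbb E_{\pi\otimes\pi}\big[1\{|u_1|\ge\varepsilon\}\,\mathbb E_0(L\tilde L1_G1_{\tilde G})\big]\to0.\tag{S.1}$$
*Then $R(\Theta)\to0$.*

*Proof.* Draw a parameter from $\pi$, then the data $Y$, then a second parameter from the posterior. With $\bar L=\mathbb E_\pi L$, the joint density with respect to $\pi\otimes\pi\otimes\mathbb P_0$ is $L\tilde L/\bar L$. Under this law $\mathbb P(\bar L<\eta)\le\eta$, and $G$ and $\tilde G$ each have probability $1-o(1)$. So (S.1) gives $\mathbb P(|u_1|\ge\varepsilon)\le\eta+o(1)$ for every $\eta>0$.

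Hence $\mathbb E\|\mathbb E(aa'\mid Y)\|_F^2=\mathbb Eu_1^2\to0$. Every estimator has Bayes value $\mathbb E(\hat a'a)^2\le\mathbb E\|\mathbb E(aa'\mid Y)\|_F$, which proves the claim. ∎

**Lemma 2.** *If $\mathbb Ea'Pa\ge1-o(1)$ and $\mathbb E\|P\|_F^2\le\beta^{-2}+o(1)$, then Step 3 of Algorithm 1 gives $\mathbb E(\hat a'a)^2\ge\beta^2-o(1)$.*

*Proof.* Put $Z=2\beta^2P$. The projection inequality $\langle Z-D,aa'-D\rangle\le0$ gives
$$a'Da\ge a'Za-\langle Z,D\rangle+\|D\|_F^2\ge a'Za-\|Z\|_F^2/4 .$$
Take expectations and use $\mathbb E(\hat a'a)^2=\mathbb Ea'Da$. ∎

**Lemma 3.** *Let $L_\Psi$ be the likelihood ratio of the stationary vector autoregression with $N\times N$ coefficient matrix $\Psi$ and standard normal innovations. If $\|\Psi_j\|_2\le\delta\to0$ and $|x_j|\le1$ for $j=1,2,3$, then*
$$\log\mathbb E_0\prod_jL_{\Psi_j}^{x_j}=\frac T2\Big\{\Big\|\sum_jx_j\Psi_j\Big\|_F^2-\sum_jx_j\|\Psi_j\|_F^2\Big\}+O(TN\delta^3).$$

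*Proof.* Under $\Psi_j$ the stacked data have covariance $I+M_j$, with $\|M_j-J_j\|_2=O(\delta^2)$. Here $J_j$ has the blocks $\Psi_j$ and $\Psi_j'$ next to the diagonal and zeros elsewhere. Gaussian integration shows that the left side equals
$$-\tfrac12\sum_jx_j\log\det(I+M_j)-\tfrac12\log\det\Big[I+\sum_jx_j\{(I+M_j)^{-1}-I\}\Big].$$
Expand to second order. The linear terms cancel, leaving
$$\tfrac14\Big\{\mathrm{tr}\Big(\sum_j x_jJ_j\Big)^2-\sum_j x_j\,\mathrm{tr}J_j^2\Big\}+O(TN\delta^3).$$
Finally, $\mathrm{tr}(J_iJ_j)=2T\langle\Psi_i,\Psi_j\rangle$. ∎

The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. So we may take $\delta^2=C/(Tp)$ on $\Theta_B$ and $\delta^2=C\log^3p/(Tp)$ on $\Theta_S$. These bounds persist if entries of $A$ or $B$ are set to zero. In both cases the error in Lemma 3 is $o(p)$.

We also use four known facts about a Haar orthogonal $q\times q$ matrix $U$.

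- **(F1)** If $f$ is $\Lambda$-Lipschitz in the Frobenius norm, then conditionally on $\det U$ we have $\mathbb E\exp\{cq(f-\mathbb Ef)^2/\Lambda^2\}\le2$, for an absolute $c>0$ (Meckes, 2019, Chapter 5).
- **(F2)** Fix integers $h_1,\dots,h_s$, of which the first $s-1$ are non-zero. For deterministic traceless $D_i$ with $\|D_i\|_2\le2$, we have $q^{-1}\mathrm{tr}(D_1U^{h_1}\cdots D_sU^{h_s})\to0$ in probability. This is asymptotic freeness (Collins and Śniady, 2006). It holds along every such sequence, hence uniformly in the $D_i$.
- **(F3)** Given $\det U$, at most two eigenvalues are fixed at $\pm1$, and the others are $e^{\pm i\alpha_1},\dots,e^{\pm i\alpha_n}$. By Weyl's formula, the density of the angles with respect to the uniform law on $[0,\pi]^n$ is at most $2\prod_{l\ne m}|2\cos\alpha_l-2\cos\alpha_m|$ (Meckes, 2019, Chapter 3).
- **(F4)** $\mathbb E(\mathrm{tr}\,U^j)^2\le j+1$ for $1\le j\le q/4$ (Diaconis and Evans, 2001).

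### S2. Proofs of Theorem 3.1(i) and Corollary 3.1

Let $U_1,U_2$ be independent Haar matrices. By (F4) and a union bound, A2 holds with probability tending to one. Rescale the data as in Section 2.4. With $y_t=\mathrm{vec}(Y_t)$ and $g=U_2\otimes U_1$,
$$\mathrm{Cov}(y_s,y_t)=\rho^{|s-t|}g^{s-t}.\tag{S.2}$$
By assumption $\rho\le\rho_0$, where $\rho_0<1/4$ is chosen in Step 3.

*Step 1: truncation.* For $0\le r\le\rho$, let $L_r$ be the likelihood ratio of (S.2) with $r$ in place of $\rho$:
$$\log L_r=-\frac{NT}2\log(1-r^2)+\sum_{t=1}^T\frac{2r\,y_t'gy_{t-1}-r^2(\|y_t\|_2^2+\|y_{t-1}\|_2^2)}{2(1-r^2)} .$$
Under the true law,
$$\mathbb E\log\frac{L_\rho}{L_r}=NT\int_r^\rho\frac{(\rho-x)(1+x^2)}{(1-x^2)^2}\,dx\le NT(\rho-r)^2 .$$
The coordinates of $g^{-t}y_t$ are independent scalar autoregressions. Hence $\sum_t y_t'gy_{t-1}$ and $\sum_t(\|y_t\|_2^2+\|y_{t-1}\|_2^2)$ have variances $O(NT)$. Their coefficients are $O(\rho)$, so the fluctuation of $\log(L_\rho/L_r)$ is $O_p(p)$ uniformly in $r$. The event
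$$G=\{\log(L_\rho/L_r)\le NT(\rho-r)^2+p^{3/2}\ \text{ for all }r\in[0,\rho]\}$$
therefore has probability tending to one.

*Step 2: the second moment.* Let $I+M$ and $I+\tilde M$ be the covariance matrices belonging to $L_r$ and $\tilde L_r$. Both $M$ and $\tilde M$ have norm at most $2r/(1-r)<1$, so
$$\log\mathbb E_0L_r\tilde L_r=-\tfrac12\log\det(I-M\tilde M)=\sum_{m\ge1}\frac{\mathrm{tr}(M\tilde M)^m}{2m}.$$
A *word* is a sequence $w=(h_1,\dots,h_{2m})$ of non-zero integers with sum zero. Its length $|w|=\sum|h_j|$ is even, and at most $3^n$ words have length $n$. Put
$$X_{i,w}=\mathrm{tr}\big(U_i^{h_1}\tilde U_i^{h_2}\cdots U_i^{h_{2m-1}}\tilde U_i^{h_{2m}}\big).$$
The diagonal blocks of $M$ and $\tilde M$ vanish. Thus $\mathrm{tr}(M\tilde M)^m$ is a sum of terms $r^{|w|}X_{1,w}X_{2,w}$, in which each word occurs at most $T$ times. The two words of length two together contribute $NTr^2u_1u_2$ to the series. Since $T\rho^2\le1$,
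$$\log\mathbb E_0(L_\rho\tilde L_\rho1_G1_{\tilde G})\le2p^{3/2}+NT\{2(\rho-r)^2+r^2u_1u_2\}+\tfrac12\sum_{i=1}^2\sum_{|w|\ge4}\rho_0^{|w|-2}X_{i,w}^2 .$$

We may choose $r$ separately for each pair of parameters. Take $r=\rho(1-v/3)$ with $v=|u_1u_2|$. The middle term is then at most $\lambda N(v-v^2/3)$.

Put $z=(p_1^2u_1^2+p_2^2u_2^2)/(2N)$, which lies in $[v,\kappa]$. On $[0,\kappa]$ the function $\psi(x)=x-x^2/(3\kappa)$ is increasing and is at least $2x/3$. Hence
$$\lambda N\Big(v-\frac{v^2}3\Big)\le\lambda N\psi(z)\le\sum_{i=1}^2p_i^2\Big(\frac{u_i^2}2-\frac{u_i^4}{12\kappa^2}\Big)-\frac{1-\lambda}3p_1^2u_1^2 .$$
The resulting bound factorizes over $i=1,2$. Drop the index $i$ and write $q=p_i$. Because of the last term, (S.1) follows once we show
$$\mathbb E\exp\Big\{q^2\Big(\frac{u^2}2-\frac{u^4}{12\kappa^2}\Big)+\tfrac12\sum_{|w|\ge4}\rho_0^{|w|-2}X_w^2\Big\}\le e^{o(q^2)}.\tag{S.3}$$

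*Step 3: the long words.* Put $K=\tilde UU'$ and $m_j=q^{-1}\mathrm{tr}K^j$, so that $m_1=u$. The matrices $K$ and $U$ are independent and Haar distributed. Let $\bar X_w=\mathbb E(X_w\mid K,\det U)$. We claim that for each fixed word with $|w|\ge4$, uniformly in $K$,
$$q^{-2}\bar X_w^2\le16^{|w|}\Big(m_1^4+\sum_{j=2}^{|w|}m_j^2\Big)+o(1).\tag{S.4}$$
The point is that $m_1$ enters to the fourth power, which the truncation can absorb.

Substitute $\tilde U=KU$. The total exponent of $U$ is zero, so the product defining $X_w$ is a product of at most $|w|$ factors $K_e^{\pm1}$, where $K_e=U^eKU^{-e}$. Cyclic reduction brings it to the form
$$K_{e_1}^{j_1}\cdots K_{e_s}^{j_s},\qquad j_l\neq0,\quad\sum_l|j_l|\le|w|,$$
where cyclically adjacent $e_l$ are distinct if $s\ge2$. In the free group on $U,\tilde U$, the original product is cyclically reduced and has length at least four. So it is not conjugate to $1$ or to $K^{\pm1}$. Therefore either $s=1$ and $|j_1|\ge2$, in which case (S.4) is immediate, or $s\ge2$.

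Let $\tau=q^{-1}\mathrm{tr}$ and $\mu=\max_{1\le j\le|w|}|m_j|$. For any such product with $s\ge1$ and consecutive $e_l$ distinct, (F2) gives
$$o_p(1)=\tau\prod_l\big(K_{e_l}^{j_l}-m_{j_l}I\big)=\sum_{\mathcal I\subset\{1,\dots,s\}}(-1)^{|\mathcal I|}\Big(\prod_{l\in \mathcal I}m_{j_l}\Big)\,\tau\prod_{l\notin \mathcal I}K_{e_l}^{j_l}.$$
Each normalized trace on the right is at most one in absolute value. So the term $\mathcal I=\emptyset$ is at most $2^s\mu+o_p(1)$ in absolute value.

Now let $s\ge2$, with cyclically adjacent $e_l$ distinct. Deleting one factor and rotating leaves a non-empty product to which this first bound applies. Use it for the terms with $|\mathcal I|=1$. This gives
$$|X_w|/q\le(s2^{s-1}+2^s)\mu^2+o_p(1)\le4^{|w|}\mu^2+o_p(1).$$
Since $|X_w|\le q$, (S.4) follows.

Choose $\rho_0$ so small that, with $c$ from (F1),
$$\sum_{n\ge4}n^248^n\rho_0^{n-2}\le\min\{c,\,1/(12\kappa^2)\}.$$
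Given $K$, the function $X_w$ is $|w|q^{1/2}$-Lipschitz in $U$. By (F1) and Jensen's inequality,
$$\mathbb E\Big[\exp\sum_{|w|\ge4}\rho_0^{|w|-2}(X_w-\bar X_w)^2\,\Big|\,K,\det U\Big]\le2.$$
Fix $J$. Apply (S.4) for $|w|\le J$ and the bound $|\bar X_w|\le q$ for longer words. This gives
$$q^{-2}\sum_{|w|\ge4}\rho_0^{|w|-2}\bar X_w^2\le\frac{m_1^4}{12\kappa^2}+\sum_{j=2}^J\frac{m_j^2}{2j}+\varepsilon_J+o(1),$$
where $\varepsilon_J\to0$ as $J\to\infty$. Since $X_w^2/2\le\bar X_w^2+(X_w-\bar X_w)^2$, (S.3) reduces to showing, for each fixed $J$,
$$\mathbb E\exp\sum_{j=1}^J\frac{(\mathrm{tr}K^j)^2}{2j}\le e^{o(q^2)}.\tag{S.5}$$

*Step 4: proof of (S.5).* Put $x=1-1/q$. We have $|1-xe^{i\alpha}|^2\ge x|1-e^{i\alpha}|^2$ and $\log|1-xe^{i\alpha}|=-\sum_jx^j\cos(j\alpha)/j$. Hence
$$|2\cos\alpha-2\cos\alpha'|=|1-e^{i(\alpha+\alpha')}|\,|1-e^{i(\alpha-\alpha')}|\le x^{-1}\exp\Big\{-2\sum_{j\ge1}\frac{x^j}j\cos j\alpha\cos j\alpha'\Big\}.$$
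With $z_j=2\sum_l\cos j\alpha_l$, the density in (F3) is therefore at most
$$2x^{-n^2}(1-x)^{-2n}\exp\Big\{-\sum_{j\ge1}\frac{x^jz_j^2}{2j}\Big\}.$$
The prefactor is $e^{O(q\log q)}$. Since $|\mathrm{tr}K^j-z_j|\le2$, we have $(\mathrm{tr}K^j)^2\le x^jz_j^2+O(q)$ for $j\le J$. This proves (S.5), and Lemma 1 gives Theorem 3.1(i). ∎

For the corollary, the theorem supplies pairs in $\Theta_D(\lambda)$ along which $\mathbb E(\hat a'a)^2\to0$. For an equivariant estimator, this expectation is unchanged when $A$ and $B$ are conjugated by orthogonal matrices. Condition A2 is also unchanged. Every orthogonal matrix is orthogonally conjugate to a block diagonal matrix with blocks of size at most two, and such a matrix is tridiagonal. ∎

### S3. Proof of Theorem 3.1(ii)

Since $T$ is an integer above $\lambda$, we have $\rho\le\bar\rho$ for a constant $\bar\rho<1$. We verify the hypotheses of Lemma 2 for
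$$a'Pa=\frac{\sum_{\mathbf t}\mathrm{tr}(U_1'W_{\mathbf t}U_1W_{\mathbf t-1}')}{p_1(T\rho p)^\ell},\qquad \|P\|_F^2=\frac{\sum_{\mathbf t,\mathbf s}\mathrm{tr}(W_{\mathbf t}W_{\mathbf s}')\,\mathrm{tr}(W_{\mathbf t-1}W_{\mathbf s-1}')}{(T\rho p)^{2\ell}}.\tag{S.6}$$
Let $V=1$ or $V=2$ be the number of traces in the expression under study.

*Step 1: diagrams.* Represent each trace by a polygon whose $2\ell$ sides are the factors $Y$. Its corners are the summation indices, which are alternately of row type and of column type. Two row corners of each polygon are *junctions*, where two matrices $W$ meet. The sides carrying $t_h$ and $t_h-1$ are called *twins*, and likewise for $s_h$. There are $V\ell$ couples of twins.

By (S.2),
$$\mathbb E(Y_s)_{ij}(Y_t)_{lm}=\rho^{|s-t|}(U_1^{s-t})_{il}(U_2^{s-t})_{jm}.$$
Wick's formula expresses the means in (S.6) as sums over *diagrams*. A diagram is a pairing of the sides together with the time lag of each pair.

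Glue paired sides, row end to row end and column end to column end. The corners merge into the vertices of a closed surface. Summing over indices, each vertex contributes $\mathrm{tr}\,U_i^\phi$, with $i=1$ for row vertices and $i=2$ for column vertices. Here $\phi$ is the signed sum of the lags around the vertex, with an extra $\pm1$ for each inserted factor $U_1^{\pm1}$. Call the vertex *neutral* if $\phi=0$.

Unfolding its recursion shows that $W_{\mathbf t}$ is a signed sum over sets of disjoint adjacent pairs of factors with equal times, each such pair being replaced by its mean. By inclusion–exclusion, this deletes exactly the diagrams that pair two adjacent sides of one $W$ with lag zero. Therefore:

$(*)$ *A neutral vertex with only one corner must be a junction.*

*Step 2: the sum over times.* Suppose that $r$ couples of twins are not paired with each other. The pairing and the twin relation split the couples into cycles. Given the lags, one time determines all the times on a cycle. Twins paired with each other contribute $T\rho$. Every other cycle contains at least two couples and allows at most $T$ choices. So the sum over times, including the powers of $\rho$, is at most
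$$(T\rho)^{V\ell-r}\,T^{r/2}\prod\rho^{|\mathrm{lag}|}=(T\rho)^{V\ell}\lambda^{-r/2}\prod\rho^{|\mathrm{lag}|},\tag{S.7}$$
where the product is over the non-twin pairs.

*Step 3: negligible diagrams.* Let $F$ be the number of vertices. By Euler's formula, a connected surface has $F\le V\ell+2-V$, with equality only for the sphere. A disconnected one has $V=2$ and $F\le2\ell+2$.

There are $e^{O(\ell\log\ell)}$ pairings. By (S.7), the diagrams with some absolute lag above $\log^2p$ contribute at most $p^2e^{O(\ell\log\ell)}\bar\rho^{\log^2p}=o(1)$ to (S.6). In all other diagrams $|\phi|\le\log^4p$, so A2 bounds each non-neutral vertex by $p^{1/3}$.

Call a corner *regular* if it belongs to a neutral vertex with exactly two corners. Let $\nu$ be the number of irregular corners. The vertices made of regular corners contribute at most $C^\nu p^{V\ell-\nu/2}$. By $(*)$, any other vertex with $m$ corners contributes at most $Cp^{m/3}$, apart from at most four junctions, each contributing at most $Cp$. The product over all vertices is thus at most $C^\nu p^{V\ell+3-\nu/6}$.

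At a regular corner, the partner and lag of one adjacent side determine those of the other. A diagram is therefore determined by its irregular corners, together with the partner and lag of one side in each of at most $\nu+2$ arcs between them. So there are at most $(\log p)^{C(\nu+1)}$ diagrams for each $\nu$. Those with $\nu\ge24$ contribute $o(1)$ in total.

Only $(\log p)^C$ diagrams remain. In each of them the numbers of row and column vertices differ by $O(1)$. The product over vertices is then $O(p^F)$, and it is $O(p^{F-2/3})$ if some vertex is not neutral. This lets us discard three more groups.

- Disconnected diagrams have $r=2\ell$, and each contributes $O(p^2\lambda^{-\ell})=O(1/p)$.
- Connected diagrams that are not spheres, or that have a non-neutral vertex, each contribute $O(p^{-2/3})$.
- Connected diagrams with $r\ge\ell$ each contribute $O(\lambda^{-\ell/2})=O(p^{-3/2})$.

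We are left with spheres whose vertices are all neutral and that have $r<\ell$.

*Step 4: the spheres.* A single polygon glues to a sphere only if its pairing is non-crossing.

Let $V=1$. A pair within one $W$ would be, or would enclose, an adjacent pair, contrary to $(*)$. So every pair joins the two matrices $W$, and non-crossing forces it to be a pair of twins. This diagram has value $p_1(T\rho p)^\ell$. Hence $\mathbb Ea'Pa=1+o(1)$.

Let $V=2$. Since $r<\ell$, both $\mathbf t$ and $\mathbf s$ have twins that are paired with each other. Draw the polygons as concentric circles, with twins on the same ray. Gluing one twin pair first produces a single polygon, so the pairing is non-crossing in the annulus. The twin pairs cut the annulus into sectors, each containing at most one junction on each circle.

Consider a sector between consecutive twin pairs. By $(*)$, every pair lying on one circle must straddle the junction. Such pairs are therefore nested around the junction. Both circles carry the same number $j$ of them, because the other sides are paired across. Those other sides would be paired in order, hence with their twins, so there are none. Neutrality forces the nested pairs to have lag zero.

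The diagram is thus determined by the depths $j_1,j_2\ge0$ at the two junctions, and $r=2(j_1+j_2)$. Compare it with the diagram in which all twins are paired, whose contribution is one. A nest of depth $j\geq1$ adds one vertex at the junction and removes one at distance $j$ from it. This multiplies the product over vertices by $1$ if $j$ is even, and by $p_1/p_2=(n_1/n_2)^{1/2}$ if $j$ is odd. Summing over $j_1,j_2$ and using (S.7) and (2.2), we get $\mathbb E\|P\|_F^2\le\beta^{-2}+o(1)$. Lemma 2 completes the proof. ∎

### S4. Proof of Theorem 3.2

*(i)* Give $a$ and $b$ independent symmetric entries $\pm n_i^{-1/2}$ on the bands. By Lemma 3,
$$\mathbb E_0L\tilde L=e^{\theta u_1u_2+o(p)}\le e^{\lambda(n_1u_1^2+n_2u_2^2)/2+o(p)}.$$
Each $u_i$ is a mean of $n_i$ independent signs, so $\mathbb Ee^{xn_iu_i^2/2}\le(1-x)^{-1/2}$ for $0<x<1$. Take $x\in(\lambda,1)$ and let $G$ be the whole sample space. The left side of (S.1) is then at most $(1-x)^{-1}e^{-(x-\lambda)n_1\varepsilon^2/2+o(p)}$, which tends to zero.

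*(ii) Step 1: local dependence.* Replace $\mathrm{vec}(Y_t)$ by $\sum_{j=0}^2\Phi^j\mathrm{vec}(E_{t-j})$. The covariance of the stacked data is close to the identity, and it changes by $O(\delta^3)$ in operator norm. The Kullback–Leibler divergence between the two laws is thus $O(TN\delta^6)=O(1/p)$. Since $(\hat a'a)^2\le1$, we may work under the new law.

Its autocovariances at lags $0,1,2$ are $I+O(\delta^2)$, $\Phi+O(\delta^3)$ and $O(\delta^2)$, and the later ones vanish. Wick's formula gives
$$\mathbb ES_{vw}=\theta^{1/2}\{a_vb_w+O(p^{-2})\},\qquad\mathrm{Cov}(S_{vw},S_{v'w'})=1\{v=v',w=w'\}+O(1/p).$$
For $v=(i,l)$ and $w=(j,m)$, the variable $S_{vw}$ depends only on innovations within $3k$ rows and columns of $(i,j)$. Call two vertices on the same side *close* if their distance is at most $6k$. Call two edges close if both pairs of endpoints are close. Edges that are not close use disjoint sets of innovations.

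Put $f(v)=|a_v|+C/p$ on $\mathcal V_1$ and $f(w)=|b_w|+C/p$ on $\mathcal V_2$. For close vertices put $\xi(v,v')=1\{v=v'\}+Cp^{-1/2}$, and otherwise put $\xi=0$. For large enough $C$,
$$|\mathbb ES_{vw}|\le\theta^{1/2}f(v)f(w),\qquad|\mathrm{Cov}(S_{vw},S_{v'w'})|\le\xi(v,v')\xi(w,w').$$
On side $i$, with $\eta=O(p^{-1/2})$,
$$\sum_v f(v)^2,\ \sum_{v,v'}\xi(v,v')f(v)f(v')\le1+\eta;\qquad\sum_{v,v'}\xi(v,v')^2,\ \sum_v\xi(v,v)\le(1+\eta)n_i.\tag{S.8}$$

*Step 2: the mean.* The edges of a separated path are independent. Put $H=\theta^{-1/2}\mathbb ES$, so that $\|H-ab'\|_2=O(1/p)$. Then $\mathbb Ea'Pa$ is the sum of $a_{v_0}a_{v_\ell}\prod H_{vw}$ over the separated paths. The same sum over all paths is $a'(HH')^{\ell/2}a=1+o(1)$. By A3 we have $f^2\le C/p$, so the non-separated paths contribute at most $C\ell^2(1+\eta)^{\ell+1}/p$. Hence $\mathbb Ea'Pa=1+o(1)$.

*Step 3: the second moment.* Let $\gamma,\gamma'$ be separated paths with the same endpoints. Each vertex of one is close to at most one vertex of the other. So closeness is a partial matching of their edges, and
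$$\mathbb ES_\gamma S_{\gamma'}=\sum_{\mathcal M}\prod_{(e,e')\in\mathcal M}\mathrm{Cov}(S_e,S_{e'})\prod_{e\text{ unmatched}}\mathbb ES_e,$$
where $\mathcal M$ ranges over the sets of close pairs.

The matched edges of $\gamma$ form maximal *runs*. By separation, each run is matched, forwards or backwards, with a run of $\gamma'$, and distinct runs share no vertex in either path. An endpoint of one path can be matched only with the same endpoint of the other.

Fix the places and orientations of the runs. Take absolute values and sum over the vertices, now ignoring separation. The sum factorizes over unmatched vertices and matched pairs of vertices. By (S.8), up to a total factor $(1+\eta)^{2\ell+2}=1+o(1)$, the factors are at most:

- $1$ for an unmatched vertex;
- $n_i$ for a matched pair inside a run, on side $i$;
- $n_1$ for the end of a run at a common endpoint of the paths;
- $1$ for any other end of a run.

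Divide by $\theta^\ell$ and recall that $\theta=\lambda(n_1n_2)^{1/2}$. A run of $j$ edges then has weight $\lambda^{-j}\omega\omega'$, with one factor for each end. This factor is $n_1^{1/2}$ at a common endpoint, and $n_i^{-1/2}$ at any other end on side $i$.

By (2.2), the possible runs at each endpoint, including the empty run, have total weight at most $1/\beta$. A run touching neither endpoint has weight $O(1/p)$ and at most $2\ell^3$ placements. The run covering the whole path has weight $n_1\lambda^{-\ell}$. Thus
$$\mathbb E\|P\|_F^2\le\{1+o(1)\}\big(\beta^{-2}e^{C\ell^3/p}+n_1\lambda^{-\ell}\big)=\beta^{-2}+o(1),$$
and Lemma 2 applies. ∎

### S5. Proof of Theorem 3.3

If the true coefficient matrix is $\Phi$, Lemma 3 gives, for $|x|\le1$ and each $\Psi$ used below,
$$\log\mathbb EL_\Psi^x=\tfrac T2\{2x\langle\Phi,\Psi\rangle+(x^2-x)\|\Psi\|_F^2\}+o(p).\tag{S.9}$$

*(i)* In each row of $A$ and $B$, independently choose $d_i$ positions uniformly at random. Give all chosen entries of a matrix the same positive value. Each column count is binomial with mean $d_i$, so A4 holds with probability $1-o(1)$. Let $\pi$ be this law conditioned on A4.

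Setting entries of $A$ and $B$ to zero produces at most $2^{n_1+n_2}$ Kronecker products $\Psi$, each with $\langle\Phi,\Psi\rangle=\|\Psi\|_F^2$. Put $x=(\log p)^{-1/4}$. Let $G$ be the event that
$$\log L_\Psi\le T\|\Psi\|_F^2/2+x\theta\qquad\text{for all these }\Psi.$$
By (S.9) and Markov's inequality, $\mathbb P(G^c)\le2^{n_1+n_2}e^{-x^2\theta/2+o(p)}\to0$.

For two draws from $\pi$, let $\Psi$ keep the entries common to both. Then $T\|\Psi\|_F^2=\theta u_1u_2$, and
$$\|\Phi+\tilde\Phi-\Psi\|_F^2=\|\Phi\|_F^2+\|\tilde\Phi\|_F^2-\|\Psi\|_F^2 .$$
Lemma 3 with exponents $(1,1,-1)$ therefore gives
$$\mathbb E_0(L\tilde L1_G)\le e^{\theta u_1u_2/2+x\theta}\,\mathbb E_0(L\tilde LL_\Psi^{-1})=e^{\theta u_1u_2/2+o(p\log p)}.$$
Let $j_i=n_iu_i$ be the numbers of common positions. Since $u_1u_2\le u_i$, we have $\theta u_1u_2/2\le\lambda(j_1+j_2)\log p$. Moreover,
$$\mathbb P(j_i=j)\le C\binom{n_i}j(d_i/p_i)^j\le e^{O(p)}p^{-j}.$$
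The left side of (S.1) is thus at most $\exp\{-(1-\lambda)\varepsilon n_1\log p+o(p\log p)\}$, which tends to zero.

*(ii)* A volume bound gives $|\mathcal N|\le\prod_i(3p_i\log p)^{n_i}$, so $\log|\mathcal N|\le\{1+o(1)\}\theta/(2\lambda)$. Fix $x\in(\lambda^{-1/2},1)$ and $0<\varepsilon<(x^2-1/\lambda)/2$.

Some point of $\mathcal N$ has $u_1u_2=1-o(1)$. By (S.9) with exponent $-\varepsilon$, its log-likelihood ratio falls below $\theta/2-\varepsilon\theta$ with probability at most $e^{-\varepsilon^2\theta/2+o(\theta)}$.

By (S.9) with exponent $x$, a point with $u_1u_2\le1-x$ reaches the level $\theta/2-\varepsilon\theta$ with probability at most $e^{-x^2\theta/2+\varepsilon\theta+o(p)}$. A union bound over $\mathcal N$ shows that, with probability tending to one, the maximizer has $|\hat a'a|\ge u_1u_2>1-x$. Let $x$ decrease to $\lambda^{-1/2}$. ∎
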